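# On the Complexity of POMDPs with a Fixed Number of States: PSPACE-Completeness at Two States and the Optimal Accuracy Exponent under SETH

Claude

*Autonomous unpublished manuscript*

### Abstract

The standard reductions from stochastic satisfiability (SSAT) to partially observable Markov decision processes (POMDPs) use at least one hidden state per clause. We show that two states suffice. With probabilities written in binary, finite horizon planning is PSPACE-complete even if the hidden state is one bit that never changes and the only reward is for guessing it at the end. We then determine the cost of each further state. For every fixed number $S\ge2$ of states, the optimal value can be approximated within $\varepsilon$ in time $\varepsilon^{-(S-1)/2}$ times a polynomial in the input size and $\log(1/\varepsilon)$. No algorithm has a smaller exponent unless the Strong Exponential Time Hypothesis (SETH) fails. The same exponent is optimal for every fixed discount factor. As a by-product, SSAT with binary-encoded probabilities remains PSPACE-complete when deleting one variable splits the formula into components of constant size.

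## 1 INTRODUCTION

Planning in a POMDP with $S$ states is dynamic programming over a belief simplex of dimension $S-1$. The finite horizon problem is PSPACE-complete [20], and the dimension is usually held responsible. The standard guarantees for grid and point-based solvers ask for on the order of $\varepsilon^{-(S-1)}$ beliefs to reach accuracy $\varepsilon$ [14, 17, 21]. PSPACE-completeness does not say whether this growth is necessary, because the reductions behind it let $S$ grow with the input.

Satisfiability gives a way to measure the growth. Salmon and Poupart [22] encode an SSAT formula with $m$ clauses as a POMDP with $m+2$ states. They conclude that states play the role of clauses and that the horizon plays the role of variables. Their aim was to exchange solution techniques between the two problems. This raises two questions. How few states can carry a formula? And how far could any technique, imported from satisfiability or not, reduce the curse of dimensionality?

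Our contributions are the following:

1. a reduction from SSAT to POMDPs with **two states**, from which the probability of satisfiability can be recovered (Theorem 1);
2. a proof that, under SETH, approximating an $S$-state POMDP has **accuracy exponent at least $(S-1)/2$**, for every fixed $S\ge 2$ (Theorem 2);
3. a proof that SSAT is PSPACE-complete on formulas that are one variable away from constant-size components (Theorem 3);
4. a deterministic solver that **attains the exponent $(S-1)/2$** (Theorem 4).

The POMDP lower bounds hold when the hidden state never changes. In particular, computing the least error probability for telling two given channels apart, with a given number of adaptive uses, is PSPACE-complete.

Together, the results replace the correspondence between clauses and states with an exchange rate. Under SETH and for fixed $S$, a POMDP with $S$ states solved to accuracy $\varepsilon$ is worth

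$$\frac{S-1}{2}\,\log_2\frac1\varepsilon \quad\text{Boolean variables,}$$

up to an arbitrarily small relative error. Our reductions use a growing number of actions and numbers written in binary. The two-state hardness needs superpolynomial accuracy, and by Theorem 4 this is unavoidable unless P = PSPACE.

## 2 BACKGROUND

### 2.1 SAT

A $k$-SAT instance is a conjunction of clauses with at most $k$ literals each. SETH [15] asserts that for every $\delta>0$ there is a $k$ such that $k$-SAT on $p$ variables cannot be decided in time $O(2^{(1-\delta)p})$. Our lower bound also covers randomized algorithms if SETH is assumed for them.

### 2.2 Stochastic Satisfiability (SSAT)

In SSAT [19], variables are existential ($\exists$) or randomized (Я). We write $\Pr(F)$ for the largest probability of satisfying $F$ when each existential variable may depend on the variables before it. We reduce from formulas

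$$\exists x_1\,\text{Я}y_1\cdots\exists x_p\,\text{Я}y_p\;\; C_1\wedge\dots\wedge C_m \tag{1}$$

with fair coins $y_t$ and at most three literals per clause. Here $\Pr(F)$ is a multiple of $2^{-p}$. Deciding whether it equals 1 is the quantified Boolean formula problem, which is PSPACE-complete [24].

### 2.3 Partially Observable Markov Decision Processes (POMDPs)

As in [22], a POMDP is given by explicit transition, observation and reward tables, an initial belief and a horizon $h$. The tables may depend on the time step. Rewards lie in $[0,1]$, numbers are rationals in binary, and $h$ is in unary. We write $N$ for the input length, $V$ for the optimal expected total reward, and $d=S-1$. An *$\varepsilon$-approximation* is a number within $\varepsilon$ of $V$.

The lower bounds concern three restricted classes. In all three, the initial state is uniform and never changes, and the observation probabilities $\Omega(o\mid a,i)$, for action $a$ and state $i$, do not depend on time.

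- **Testing problems.** The first $h-1$ actions are tests and earn nothing. The last action is read as a guess of the state and earns 1 if it is correct.
- **Stationary problems.** The rewards do not depend on time.
- **$\gamma$-discounted problems.** The rewards do not depend on time, the horizon is infinite, and the discount factor is a fixed rational $\gamma\in(0,1)$.

## 3 RELATED WORK

The PSPACE-hardness proofs in [20, 22] use more states for larger formulas. Recent classifications of revealing and multi-environment models [6, 7] also take the state space as part of the input. With a fixed number of states, undecidability is known for probabilistic automata over an unbounded horizon [5]. We know of no published hardness result for two-state finite horizon POMDPs, and of no published lower bound on the accuracy exponent that applies to all algorithms.

Testing problems go back to Chernoff [8]. For two classical channels, adaptivity does not improve the asymptotic error exponents [13], but it can lower the error for a finite number of uses [12]. Theorem 1 shows that computing the optimal finite-sample error is as hard as general POMDP planning.

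On the algorithmic side, the bounds in [14, 17, 21] are linear in the spacing of the stored beliefs. A recent grid analysis for sequential discrimination among $S$ hypotheses has exponent $2(S-1)$ [16]. The exponent $(S-1)/2$ is familiar from Dudley's approximation of convex bodies [9], and it is known to limit max-plus representations of value functions [11]. Such limits apply only to a particular representation. Arya, da Fonseca and Mount [2] approximate Minkowski sums in nearly this time, and a solver could also be assembled from their routines. We give a short direct construction based on the duality of Moreau [18].

Our intermediate problem is a variant of subset-sum games [10, 25]. The encoding of $k$-SAT follows the grouping strategy of Abboud, Bringmann, Hermelin and Shabtay [1] and uses the sum-of-squares idea of Behrend [4]. Atserias and Oliva [3] proved that quantified Boolean formulas are PSPACE-complete at bounded pathwidth. The main new step here is to embed sum games into a few unchanging hypotheses while losing only a square in accuracy.

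## 4 ENCODING SATISFIABILITY INTO FEW STATES

We first define sum games and embed them into POMDPs in two ways. We then encode SSAT and SAT as sum games.

### 4.1 Sum Games

A *sum game* with $n$ rounds has a finite set of moves, partitioned into nonempty stages $1,\dots,n$. Each move $a$ has two vectors $w(a,+1),w(a,-1)\in\mathbb Z^S$, and there is a target $\tau\in\mathbb Z^S$. The coordinates of each of these vectors sum to zero.

In round $t$ the player chooses a move $a_t$ and then sees a fair coin $r_t\in\{\pm1\}$. The final *deviation* is

$$z=\sum_{t=1}^n w(a_t,r_t)-\tau .$$

Let $\mathrm{val}$ be the minimum of $\mathbb E\|z\|_2^2$ when any move may be used in any round, with repetitions. Let $\mathrm{val}^\circ$ be the minimum when round $t$ must use a move of stage $t$.

Both embeddings store the running sum in the log-likelihoods of the $S$ states. They use

$$Z=\max\{1,\;n\max_{a,r}\|w(a,r)\|_\infty+\|\tau\|_\infty\},\qquad \beta=\frac1{Sn},\qquad u=\beta\,(S-1,-1,\dots,-1),$$

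together with a scale $\eta>0$. We put $\zeta=\eta Z$.

Every move has the same effect on the geometric mean of the likelihoods, while the final loss is their arithmetic mean. The two means agree exactly when the target is hit. Otherwise they differ by a quantity of order $\eta^2\|z\|_2^2$, and this square is the source of the exponent $1/2$.

Each state $i$ has a *revealing* observation that is impossible in the other states. It receives all the probability that is not assigned explicitly below.

### 4.2 Sum Games ⇒ Testing Problems

Let $\lambda=1/(2S^2\,15^{n+1})$.

- **Move tests.** For each move $a$ there is a test with observations $r=\pm1$, where
$$\Omega(r\mid a,i)=\tfrac12\lambda^3\exp\big(r\,u_i+\eta\, w_i(a,r)\big).$$
- **Closing tests.** For each integer $\theta\in[-n,n]$ there is a test with observations $j\in\{1,\dots,S\}$, where
$$\Omega(j\mid\theta,i)=\begin{cases}1/2 & \text{if } j=i,\\ \lambda^4\exp(-\theta u_i-\eta\tau_i)&\text{if } j\ne i.\end{cases}$$
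- **Horizon.** There are $n+1$ tests, followed by the guess.

Tests are duplicated if there are fewer actions than possible guesses. Observation labels can be shared between tests, so $2S$ observations suffice.

The powers of $\lambda$ make it optimal to use exactly one closing test. The term $ru$ makes it optimal to use that test last.

**Lemma 1.** *Let $E=(S-1)\lambda^{3n+4}$, $\mu=1-E$, $\nu=E/(2S)$ and $\zeta_0=\beta^2/8$. If $\zeta\le\zeta_0$, then*

$$e^{-\zeta}\eta^2\,\mathrm{val}\;\le\;\frac{\mu-V}{\nu}\;\le\;e^{\zeta}\eta^2\,\mathrm{val}. \tag{2}$$

The proof is in Appendix A.2.

### 4.3 Sum Games ⇒ Stationary and Discounted Problems

We take $\gamma=1$ for stationary problems. Put

$$q=\frac{\gamma}{16},\qquad \Gamma=\frac{\beta^2}{12S},\qquad \kappa=\frac{\Gamma}{2^{n+4}} .$$

Let $K$ be the least integer with $q^K\le\kappa q^n$, and let $M=2S\cdot 8^K$. We specify a cost $c(a,i)\in[0,M]$. The reward is $1-c(a,i)/M$.

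- **Moves.** A move $a$ of stage $t$ has observations $r=\pm1$, with
$$\Omega(r\mid a,i)=\tfrac1{32}\exp\big(u_i+\eta w_i(a,r)\big),\qquad c(a,i)=e^{-(t-1)u_i}\Big(1-\frac q2\sum_{r}e^{\eta w_i(a,r)}\Big).$$
- **Stop.** This action reveals the state and costs $e^{-nu_i}(1+\kappa e^{-\eta\tau_i})$.
- **Declare $j$.** This action reveals the state. It costs $0$ if $i=j$ and $M$ otherwise.
- **Horizon.** We take $h=K$ if $\gamma=1$, and $h=\infty$ otherwise.

The drift along $u$ acts as a clock. The costs of the moves telescope when the stages are played in order, and any other order pays a penalty.

**Lemma 2.** *Let $\mu=\sum_{k<h}\gamma^k-(1+\kappa q^n)/M$, $\nu=\kappa q^n/(2SM)$ and $\zeta_0=\kappa q^n$. If $\zeta\le\zeta_0$, then (2) holds with $\mathrm{val}^\circ$ in place of $\mathrm{val}$.*

The proof is in Appendix A.3.

In both lemmas, $\mu,\nu,\zeta_0$ depend only on $S,n,\gamma$. For fixed $S$ and $\gamma$ they are rationals computable in time polynomial in $n$.

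The tables contain exponentials, which we round down to $b$ binary places. Lost probability goes to the revealing observation. Coupling the two models under any policy shows that $V$ changes by $O(Sh^22^{-b})$, with $1/(1-\gamma)$ in place of $h$ under discounting. The rounding error can therefore be made smaller than any given tolerance with logarithmically many bits.

### 4.4 SSAT ⇒ Two States

Take $S=2$ and identify an integer $w$ with the vector $(w,-w)$. For formula (1), let $n=p+m$. We read coins as bits.

A move of stage $t$ is a tuple $(t,e,v,f)$, where $e\in\{0,1\}$ is meant to repeat the previous coin.

- For $t\le p$, the bit $v$ is the value of $x_t$, the coin is the value of $y_t$, and $f=0$.
- For $t=p+j$, the number $v\in\{0,1,2,3\}$ is a slack for clause $C_j$, and $f\in\{0,1\}$ admits failure. The slack $v=3$ is allowed only if $f=1$.

The moves add to the counters in Table 1.

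| Counter | Target | Contributions |
|---|---|---|
| $\mathrm{use}_t$, $t\le n$ | 1 | stage $t$ adds 1 |
| $\mathrm{echo}_t$, $t<n$ | 1 | stage $t$ adds its coin; stage $t+1$ adds $1-e$ |
| $\mathrm{clause}_j$, $j\le m$ | 3 | stage $t\le p$ adds the number of true literals of $C_j$ on $x_t,y_t$; stage $p+j$ adds $v$ |
| $\mathrm{flag}_j$, $j<m$ | 1 | stage $p+j$ adds $f$; stage $p+j+1$ adds $1-f$ |
| $\mathrm{miss}$ | 0 | stage $p+1$ adds $f$ |

*Table 1: Counters of the sum game for an SSAT formula.*

Let $c_0,c_1,\dots$ list the counters other than miss. Contributions and targets are packed into single integers by the linear map

$$\mathrm{miss}+(2^n+n)\sum_i(3n+4)^i c_i .$$

**Theorem 1.** *Fix one of the three classes of Section 2.3. From a formula (1), one can compute in polynomial time a POMDP of that class with two states and four observations, and rationals $A$ and $B>0$, such that*

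$$|V-A-B\Pr(F)|\le 2^{-p-2}B .$$

*Consequently, deciding whether $V$ reaches a given rational threshold is PSPACE-complete for two-state testing problems and for two-state stationary problems. For two-state $\gamma$-discounted problems, computing a $2^{-b}$-approximation, with $b$ in unary, is PSPACE-hard and can be done in polynomial space.*

The proof is in Appendix A.4.

### 4.5 SAT ⇒ $S$ States

A tight exponent requires an encoding that wastes almost no bits. Consider a $k$-SAT formula on $p$ variables. Let $g\ge k$ be a multiple of $d$, and divide the variables into $g$ groups of size at most $\ell=\lceil p/g\rceil$. An assignment to a group is an integer in $[0,2^\ell)$. Each group belongs to $\Lambda=\binom{g-1}{k-1}$ sets of $k$ groups.

The game has $n=g+\binom gk$ stages and ignores its coins.

- **Group stages.** A move for group $j$ chooses an assignment $y_j$.
- **Constraint stages.** A move for a set $I$ of $k$ groups chooses assignments $(y_{I,j})_{j\in I}$ that satisfy every clause contained in those groups. If there is no such move, the formula is unsatisfiable and we stop.
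- **Counters.** Each stage has a use counter with target 1. There are also counters $\mathrm{sum}_1,\dots,\mathrm{sum}_g$ and $\mathrm{sq}$, all with target 0.
  - A group move adds $-\Lambda y_j$ to $\mathrm{sum}_j$ and $-\Lambda y_j^2$ to sq.
  - A constraint move adds $y_{I,j}$ to $\mathrm{sum}_j$ and $y_{I,j}^2$ to sq, for each $j\in I$.

We pack $g/d$ of the sum counters into each of the first $d$ coordinates. The use counters and sq also go into the first coordinate. The packing is in mixed radix, with each radix exceeding the largest possible absolute deviation of its counter. The last coordinate is minus the sum of the others. This gives

$$Z=O\big(2^{\ell(g/d+2)}\big), \tag{3}$$

with a constant that depends only on $g,k,S$.

**Theorem 2.** *Fix $S\ge2$, $0<\delta<(S-1)/2$, $D\ge1$, and one of the three classes of Section 2.3. Unless SETH fails, no algorithm computes $\varepsilon$-approximations for all $S$-state POMDPs of that class in time*

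$$O\big(\varepsilon^{-(S-1)/2+\delta}\,N^D\big).$$

*For the two finite horizon classes, this remains true if the running time is multiplied by an arbitrary function of $h$.*

The proof is in Appendix A.5.

### 4.6 Discussion

The encoding of Section 4.5 has

$$\tfrac{S-1}{2}\log_2(1/\varepsilon)\le(1+2d/g)\,p+O(1).$$

Its horizon, when finite, does not grow with $p$, and its size is $2^{kp/g}\mathrm{poly}(p)$. Taking $g$ large gives one direction of the exchange rate stated in the introduction. Theorem 4 below gives the other: an encoding this small that saved a constant fraction of these bits would refute SETH.

Theorem 1 also bears on SSAT solvers. Component decomposition gives a running time exponential only in treewidth for model counting, and [22] carries this bound over to SSAT. By [3], it cannot hold for arbitrary quantifier prefixes unless P = PSPACE. Applying the POMDP-to-SSAT encoding idea of [22] to a single hidden bit gives hardness under a much stronger restriction. Recall that the constraint graph joins two variables when they share a clause.

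**Theorem 3.** *SSAT with Boolean variables, and with rational probabilities and threshold written in binary, is PSPACE-complete on CNF formulas whose constraint graph, after one variable is deleted, has components of at most 134 variables.*

The proof is in Appendix A.6. The deleted variable is the hidden state. It is quantified after every decision, so the prefix prevents a solver from branching on it first.

## 5 POMDP SOLVER

We now match Theorem 2 for general POMDPs, with arbitrary and possibly time-dependent transitions.

### 5.1 Solver Overview

Represent beliefs by points of $\Delta=\{x\in\mathbb R_{\ge0}^d:\sum_ix_i\le1\}$. Let $f_t$ be the optimal value from step $t$ onward, divided by $h$. It is a maximum of affine functions, the $\alpha$-vectors [23], whose gradients lie in $[-1,1]^d$.

Interpolating $f_t$ on a grid of spacing $\sigma$ can lose order $\sigma$ at its kinks. We store instead

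$$\varphi_t(z)=\max_{x\in\Delta}\Big[z\cdot x-f_t(x)-\tfrac12\|x\|^2\Big]. \tag{4}$$

This is the conjugate of a 1-strongly convex function. It is therefore convex, and its gradient is 1-Lipschitz and lies in $\Delta$. Interpolating it loses only order $\sigma^2$. The value function is recovered by

$$f_t(x)=\max_{z\in[-1,2]^d}\big[z\cdot x-\varphi_t(z)\big]-\tfrac12\|x\|^2 . \tag{5}$$

Indeed, (4) gives the inequality $\ge$, and equality holds when $z$ is $x$ plus the gradient of an $\alpha$-vector that is optimal at $x$.

Algorithm 1 alternates between (4) and (5). It uses a grid of spacing $\sigma$ on $[-1,2]^d$ and multilinear interpolation. The posterior belief is written $x^a_o$, and observations of probability zero are skipped.

**Algorithm 1** Value iteration on conjugates.

```
procedure SOLVE
    for t = h-1 down to 0 do
        for each grid point z do
            table_t[z] ← −SEARCH(x ↦ BACKUP_t(x) + |x|²/2 − z·x, Δ)
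    return h · EVAL_0(initial belief)

procedure BACKUP_t(x)
    return max_a [ R_t(x,a)/h + Σ_o Pr(o | x,a) · EVAL_{t+1}(x_o^a) ]

procedure EVAL_t(x)
    if t = h then return 0
    return −|x|²/2 − SEARCH(z ↦ interpolate(table_t, z) − z·x, [−1,2]^d)
```

### 5.2 Search Without Error Growth

SEARCH must minimize a convex function from inexact values. A routine that doubled the error would lose a factor exponential in $h$. Algorithm 2 multiplies it by only $1+16/L$.

**Algorithm 2** Search on an interval $I$, with parameters $L\ge8$ and $J$.

```
repeat J times
    evaluate the function at L+1 equally spaced points covering I
    y ← a point with the smallest returned value
    I ← I ∩ [y − |I|/4, y + |I|/4]
return the smallest value seen
```

**Lemma 3.** *Let $f$ be convex and 6-Lipschitz on an interval of length at most 3. If every evaluation has error at most $\rho$, then Algorithm 2 returns $\min f$ with error at most $(1+16/L)\rho+18\cdot2^{-J}$.*

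The proof is in Appendix A.7. In $d$ dimensions, SEARCH applies Algorithm 2 to the first coordinate and evaluates each point by a recursive search over the remaining coordinates.

### 5.3 Running Time

**Theorem 4.** *For $S\ge2$ and $0<\varepsilon\le1$, Algorithm 1, with suitable parameters, computes an $\varepsilon$-approximation for any finite horizon POMDP with $S$ states in deterministic time*

$$\varepsilon^{-(S-1)/2}\,\big(Sh\log(2/\varepsilon)\big)^{O(S)}\,N^{O(1)} .$$

*Within the same bound it computes tables that define an $\varepsilon$-optimal policy. For fixed $S$ and $\gamma$, any POMDP with time-independent tables and discount factor $\gamma$ can be $\varepsilon$-approximated in time $\varepsilon^{-(S-1)/2}\,(N\log(2/\varepsilon))^{O(1)}$.*

The proof is in Appendix A.8.

## 6 CONCLUSION

A single unchanging hidden bit is enough to make exact finite horizon planning PSPACE-complete. For approximate planning with a fixed number of states, each additional state costs a factor $\varepsilon^{-1/2}$. Under SETH, no solver can improve this exponent, whether it prunes $\alpha$-vectors, searches policy trees or translates the problem into SSAT.

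We have not determined the optimal dependence on the horizon, and the solver is a worst-case construction that we have not tested experimentally. It would be interesting to know whether the factor $h^{O(S)}$ can be replaced by a function of $S$ times a fixed polynomial in $h$ when the total reward is bounded by 1.

## A PROOFS

### A.1 Preliminaries

Deterministic policies suffice throughout. Call a history *quiet* if it contains no revealing observation. Its *weight* in state $i$ is $b_i$, the product of $1/S$ and the probabilities of its observations in that state.

For a vector $v$ whose coordinates sum to zero, put

$$\psi(v)=\frac1S\sum_ie^{v_i}=1+\frac1S\sum_i\big(e^{v_i}-1-v_i\big)\ge1 .$$

In both lemmas $\zeta\le\beta^2/8\le1/32$. If $\|z\|_\infty\le Z$ and $z$ sums to zero, Taylor's theorem gives

$$e^{-\zeta}\frac{\eta^2\|z\|_2^2}{2S}\le\psi(\eta z)-1\le e^{\zeta}\frac{\eta^2\|z\|_2^2}{2S}\le\zeta^2 . \tag{6}$$

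Next, let $j$ be a nonzero integer, and let $v$ sum to zero with $\|v\|_\infty\le\beta/2$. The last coordinate of $ju+v$ has absolute value at least $\beta/2$. Since $e^y-1-y\ge\beta^2/12$ whenever $|y|\ge\beta/2$,

$$\psi(ju+v)\ge1+\Gamma,\qquad\text{where }\Gamma=\frac{\beta^2}{12S}\ge\frac{\beta^3}{12}\ge\zeta^2 . \tag{7}$$

### A.2 Proof of Lemma 1

Every exponent in the construction lies in $[-2,2]$, so the assigned probabilities in each row sum to less than 1. After a revealing observation the guess is correct. The error probability is therefore the sum of $\sum_{i\ne\text{guess}}b_i$ over complete quiet histories. We show that

$$1-V=E\cdot\min\mathbb E\,\psi(\eta z), \tag{8}$$

where the minimum is over all policies of the sum game. Then (2) follows from (6).

*Upper bound.* Follow a policy of the sum game for $n$ move tests. Then use the closing test $\theta=\sum_tr_t$ and guess its observation. Before the closing test,

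$$b_i=\frac1S\Big(\frac{\lambda^3}2\Big)^n\exp\Big(\theta u_i+\eta\sum_tw_i(a_t,r_t)\Big).$$

This coin sequence contributes the error

$$\sum_j\sum_{i\ne j}b_i\,\lambda^4e^{-\theta u_i-\eta\tau_i}=E\,2^{-n}\psi(\eta z).$$

Summing over coin sequences proves $\le$ in (8). In particular, $1-V\le2E$.

*An optimal policy closes exactly once.* For a move test, every non-revealing observation has probability at least $\lambda^3/15$. For a closing test, the probability is at least $1/15$ if $j=i$ and at least $\lambda^4/15$ otherwise. By the choice of $\lambda$,

$$S^{-1}15^{-(n+1)}\lambda^{3n+3}>2E. \tag{9}$$

Suppose that a complete quiet history has $c$ closing tests, whose observations alternate between two distinct states $i$ and $i'$. Then

$$\min(b_i,b_{i'})\ge S^{-1}15^{-(n+1)}\lambda^{3(n+1-c)+4\lceil c/2\rceil}.$$

For every $c\ne1$, the exponent of $\lambda$ is at most $3n+3$. Whatever the guess, this history alone then contributes more than $2E$, by (9).

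If a policy ever chooses a second closing test on a quiet history, that history can be completed with alternating closing observations. An optimal policy therefore never does so. The case $c=0$ is excluded in the same way, so every complete quiet history has exactly one closing test.

If that test returned $j$, then $b_j\ge S^{-1}15^{-(n+1)}\lambda^{3n}$. By (9), the optimal guess is $j$.

*Lower bound.* Since $|u_i|\ge\beta$, every move test satisfies

$$\sum_r\Omega(r\mid a,i)\ge\lambda^3e^{-\zeta}\cosh\beta\ge\lambda^3(1+\beta^2/4).$$

Suppose that the optimal policy uses closing test $\theta$ after $k$ moves with coins $r_1,\dots,r_k$. All $n-k$ remaining tests are moves. Summing over the quiet continuations, this prefix contributes error at least

$$E\,2^{-k}\,Y,\qquad Y=(1+\beta^2/4)^{n-k}\;\psi\Big(\big(\textstyle\sum_{t\le k}r_t-\theta\big)u+\eta\big(\sum_{t\le k}w(a_t,r_t)-\tau\big)\Big).$$

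These prefixes partition the sequences of fair coins, so $1-V\ge E\cdot\mathbb EY$.

Define a policy of the sum game that copies the first $k$ moves and continues arbitrarily. Let $z$ be its deviation. If $k=n$ and $\theta=\sum_tr_t$, then $Y=\psi(\eta z)$. If $k<n$, then $Y\ge1+\beta^2/4\ge1+\Gamma$. In the remaining case, (7) gives $Y\ge1+\Gamma$. By (6) and (7), $1+\Gamma\ge\psi(\eta z)$. Thus $Y\ge\psi(\eta z)$ always, which proves (8). ∎

### A.3 Proof of Lemma 2

The assigned probabilities in each row sum to at most $e^2/16<1$, and all costs lie in $[0,M]$. Once the state is revealed, declaring it forever costs nothing. Only quiet histories therefore matter.

Let $W^k$ be the sum of the vectors of the first $k$ moves. A quiet history of $k$ moves has weights $b_i=S^{-1}32^{-k}\exp(ku_i+\eta W_i^k)$. The expected discounted cost is thus the expectation, over fair coins, of the sum of the terms

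$$T_k=\frac{q^k}{S}\sum_i\exp(ku_i+\eta W_i^k)\,c(a,i),$$

where $a$ is the action at time $k=0,1,\dots$. The sum ends with the first stop or declaration, or at the horizon.

Call a policy *regular* if, on quiet histories, it plays stages $1,\dots,n$ in order and then stops. This fits within the horizon because $K>n$. For such a policy,

$$T_k=q^k\psi(\eta W^k)-q^{k+1}\,\mathbb E\big[\psi(\eta W^{k+1})\mid r_1,\dots,r_k\big]\quad(k<n),$$

$$T_n=q^n\psi(\eta W^n)+\kappa q^n\psi(\eta z).$$

The expectation telescopes to

$$1+\kappa q^n\,\mathbb E\psi(\eta z)\le1+2\kappa q^n. \tag{10}$$

Now consider any policy, and put $q'=1-qe^\zeta$. Then $1/2\le q'\le1-q$ and $q'/(1-q)\ge1-\zeta$. For $k<K$, the terms satisfy:

- a move of stage $t$ has $T_k\ge q'q^k\,\psi((k-t+1)u+\eta W^k)$;
- a stop has $T_k\ge q^k\,\psi((k-n)u+\eta W^k)$;
- a declaration has $T_k\ge q^kMe^{-2k}/S\ge2q^k$.

We have $\psi\ge1$ and $q^k\ge q'\sum_{j\ge k}q^j$. Hence, on every coin sequence, the terms with $k<K$ sum to at least

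$$q'\,\frac{1-q^K}{1-q}\ge1-\zeta-q^K\ge1-2\kappa q^n .$$

If the policy is not regular, then with probability at least $2^{-n}$ it first departs from the regular order at some time $k\le n$. At that time $\|\eta W^k\|_\infty\le\zeta\le\beta/2$. By (7) and the three bounds above, the departure adds at least $q'q^k\Gamma\ge q^n\Gamma/2$ to the estimate. Since later costs are nonnegative, the expected cost is at least

$$1-2\kappa q^n+2^{-n}q^n\Gamma/2=1+6\kappa q^n .$$

This exceeds (10), so an optimal policy is regular. The optimal cost is $1+\kappa q^n\min\mathbb E\psi(\eta z)$, with the minimum over policies that play the stages in order. Converting costs into rewards and applying (6) proves the lemma. ∎

### A.4 Proof of Theorem 1

Write the deviation as $(z,-z)$. We first show that

$$\mathrm{val}=\mathrm{val}^\circ=2(1-\Pr(F)). \tag{11}$$

Play the stages in order, follow an optimal SSAT policy, and echo each coin correctly. In the clause stages, set $f=1$ exactly when $F$ is false, and choose the slacks that bring each clause counter to 3. Then $z=f$, so $\mathbb Ez^2=1-\Pr(F)\le1$.

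Conversely, consider an optimal unrestricted policy. Every counter deviates from its target by less than $3n+4$ in absolute value, and $0\le\mathrm{miss}\le n$. If some counter other than miss is off target, the packed sum $\sum_i(3n+4)^ic_i$ is therefore off by a nonzero integer, and $|z|\ge2^n$. A single such play contributes at least $2^{-n}4^n>1$ to $\mathbb Ez^2$. So all these counters are on target on every play. In particular, each stage is used exactly once.

Suppose that stage $t+1$ is played before stage $t$ on some play. Its echo $e$ is then fixed before the coin of stage $t$ is tossed. For one outcome of that coin, $\mathrm{echo}_t$ misses its target, a contradiction. Hence the stages are played in order, and the choices of $x_1,\dots,x_p$ form an SSAT policy.

The flag counters force all clause stages to use the same $f$, and $z=f$. If $f=0$, every slack is at most 2, so every clause has a true literal. Thus $\mathbb Ez^2\ge1-\Pr(F)$, which proves (11).

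Apply Lemma 1 or Lemma 2 with $\eta=2^{-p-4}\zeta_0/Z$. Put $B=2\nu\eta^2$ and $A=\mu-B$. Since $|e^{\pm\zeta}-1|\le2\zeta\le2^{-p-3}$, equations (2) and (11) give

$$|V-A-B\Pr(F)|\le2^{-p-3}B.$$

Round the tables so that $V$ changes by at most a further $2^{-p-3}B$. There are $O(n)$ actions, and all numbers have polynomially many bits.

Now $\Pr(F)=1$ if and only if $V\ge A+B(1-2^{-p-1})$. A $(2^{-p-3}B)$-approximation of $V$ suffices to decide this. Membership in PSPACE for a unary horizon is standard [20]. Under fixed discounting, truncation after $O(b)$ steps gives a $2^{-b}$-approximation in polynomial space. ∎

### A.5 Proof of Theorem 2

If the formula is satisfiable, the moves that describe a satisfying assignment hit every target. Hence $\mathrm{val}=\mathrm{val}^\circ=0$.

Conversely, suppose that some play has $z=0$. By the choice of radices, every counter is on target, so each stage was used once. The sum counters give $\sum_{I\ni j}y_{I,j}=\Lambda y_j$. Together with the counter sq, this gives

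$$\sum_j\sum_{I\ni j}(y_{I,j}-y_j)^2=\sum_j\sum_{I\ni j}y_{I,j}^2-\Lambda\sum_jy_j^2=0 .$$

All the local assignments therefore agree with $(y_j)$. Each clause lies within some set of $k$ groups, so the formula is satisfied. Thus an unsatisfiable formula has $\mathrm{val}^\circ\ge\mathrm{val}\ge1$.

Apply Lemma 1 or Lemma 2 with $\eta=\zeta_0/Z$, and put $\varepsilon=\nu\eta^2/10$. A satisfiable formula gives $V=\mu$, and an unsatisfiable one gives $V\le\mu-5\varepsilon$. After rounding the tables with error at most $\varepsilon$, an $\varepsilon$-approximation still separates the two cases.

Fix $g,k,S,\gamma$. Then $n$, $\nu$, $\zeta_0$ and any finite horizon are constants, so $1/\varepsilon=O(Z^2)$. The POMDP can be written down in time $2^{k\ell}\mathrm{poly}(p)$. By (3), the supposed algorithm decides $k$-SAT in time

$$2^{\ell(g/d+2)(d-2\delta)+Dk\ell}\,\mathrm{poly}(p)\;\le\;2^{(1-2\delta/d)p+(2d+Dk)p/g}\,\mathrm{poly}(p).$$

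Choose $g$ to be a multiple of $d$ with $g\ge d(2d+Dk)/\delta$. The time is then $2^{(1-\delta/d)p}\mathrm{poly}(p)$. The saving $\delta/d$ does not depend on $k$, which contradicts SETH. A factor depending only on $h$ is constant for each $k$ and does not affect the argument. ∎

### A.6 Proof of Theorem 3

Start with the sum game of Section 4.4 and modify the testing problem of Section 4.2. Replace $u$ by 0. Allow only moves of stage $t$ at step $t$, and only the closing test $\theta=0$ at step $n+1$.

On a quiet history, the moves change the likelihood ratio by a factor of at most $e^{2\zeta}$. The closing test favors its own observation by a factor of at least $1/(2\lambda^4e^\zeta)$, so the best guess is that observation. The first calculation in Appendix A.2 now applies to every policy with this guess. It gives (8) with the minimum taken over ordered policies. As in Appendix A.4, it is PSPACE-hard to compare the value $V$ of the rounded model with a threshold.

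Each step has at most 16 tests and four observations. Encode the test $a_t$ by four existential bits, letting surplus codes repeat a test. Encode the observation $o_t$ by two fair randomized bits. Use the prefix

$$\exists a_1\,\text{Я}o_1\cdots\exists a_{n+1}\,\text{Я}o_{n+1}\;\exists\hat s\;\text{Я}s\;\text{Я}\chi .$$

Here $s$ is a fair bit. The last block contains a variable $\chi_{t,a,o,i}$ for each step, test code, observation and state, which is true with probability $\Omega_t(o\mid a,i)$. The clauses express $\hat s\leftrightarrow s$ and

$$(a_t=a\wedge o_t=o\wedge s=i)\rightarrow\chi_{t,a,o,i}.$$

Given the outer variables, the formula is satisfied with probability $\frac12\prod_t\Omega_t(o_t\mid a_t,\hat s)$. Its probability of satisfiability is therefore $4^{-(n+1)}V$.

Deleting $s$ isolates $\hat s$ and separates the steps. Each step has $4+2+16\cdot4\cdot2=134$ variables. Membership in PSPACE follows by depth-first evaluation of the prefix. ∎

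### A.7 Proof of Lemma 3

Let $x^*$ minimize $f$, let $f^*=f(x^*)$, and write $\hat f$ for the returned values. The output is at least $f^*-\rho$.

If $x^*$ survives all $J$ rounds, it lies within $3\cdot2^{-J}$ of the last selected point. The output is then at most $f^*+\rho+18\cdot2^{-J}$.

Otherwise, consider the round in which $x^*$ is discarded. The selected point $y$ satisfies $|y-x^*|>|I|/4$. Some evaluated point $y'$ lies between $x^*$ and $y$, with $|y'-x^*|\le|I|/L$. Put $X=\hat f(y)-f^*$. By the choice of $y$ and convexity,

$$X\le f(y')-f^*+\rho\le\frac4L\big(f(y)-f^*\big)+\rho\le\frac4L(X+\rho)+\rho .$$

Hence $X\le\rho(L+4)/(L-4)\le(1+16/L)\rho$. ∎

### A.8 Proof of Theorem 4

Choose

$$\sigma=\frac1{\lceil h\sqrt{d/\varepsilon}\,\rceil},\qquad L=32dh,\qquad J=\big\lceil\log_2(432\,dh^2/\varepsilon)\big\rceil .$$

Put $\xi=18d\,2^{-J}\le\varepsilon/(24h^2)$ and $\Theta=(1+16/L)^d$. Table entries are stored after rounding to within $\xi$.

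*Search.* The two exact objectives are $f_t(x)+\|x\|^2/2-z\cdot x$ on $\Delta$ and $\varphi_t(z)-z\cdot x$ on the cube. Both are convex and 3-Lipschitz in the $\ell_1$ norm.

Minimizing over the later coordinates preserves convexity. It leaves a function that is 6-Lipschitz in the current coordinate. On $\Delta$, this holds because an increase in that coordinate can be made feasible by decreasing the later ones by at most the same total amount.

Applying Lemma 3 to each coordinate, SEARCH turns an evaluation error $\rho$ into an error of at most $\Theta(\rho+\xi)$. It makes at most $((L+1)J)^d$ evaluations.

*Interpolation.* The multilinear interpolant of $\varphi_t$ at $z$ equals $\mathbb E\varphi_t(z')$, where $z'$ is a random corner of the grid cell with $\mathbb Ez'=z$. Also $\mathbb E\|z'-z\|^2\le d\sigma^2/4$. Since $\varphi_t$ is convex with a 1-Lipschitz gradient, the interpolation error lies between 0 and $d\sigma^2/8\le\varepsilon/(8h^2)$. Interpolation does not enlarge errors in the table entries.

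*Accumulated error.* Let $\rho_t=\sup_{x\in\Delta}|\mathrm{EVAL}_t(x)-f_t(x)|$, so that $\rho_h=0$. By the Bellman equation, $\mathrm{BACKUP}_t$ is within $\rho_{t+1}$ of $f_t$. By (4), each table entry is within $\Theta(\rho_{t+1}+\xi)+\xi$ of $\varphi_t$. By (5),

$$\rho_t\le\Theta^2\big(\rho_{t+1}+3\xi+d\sigma^2/8\big)\le\Theta^2\Big(\rho_{t+1}+\frac{\varepsilon}{4h^2}\Big).$$

Since $\Theta^{2h}\le\exp(1)<4$, we get $\rho_t<\varepsilon/h$ for all $t$. The output is therefore within $\varepsilon$ of $V$.

*Time.* There are $h$ tables, each with at most $(7h\sqrt{d/\varepsilon})^d$ entries. One entry takes at most $((L+1)J)^d$ backups. One backup calls EVAL once per action and observation. One call to EVAL takes at most $2^d((L+1)J)^d$ table lookups.

The tables are rounded, and each search coordinate gains only $O(\log L)$ bits per round. All numbers therefore have length polynomial in $N$ and $\log(2/\varepsilon)$. Multiplying these bounds gives the stated running time.

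*Policy.* At each step, choose an action that attains the maximum in BACKUP at the current belief. This loses at most $2h\rho_{t+1}\le2\varepsilon$ per step in the original reward scale. Running the algorithm with $\varepsilon/(2h)$ gives an $\varepsilon$-optimal policy within the same time bound.

*Discounting.* Truncate after

$$h=\Big\lceil\frac1{1-\gamma}\ln\frac{2}{(1-\gamma)\varepsilon}\Big\rceil$$

steps, which changes the value by at most $\varepsilon/2$. Solve the finite horizon model with rewards $\gamma^tR$ to accuracy $\varepsilon/2$. For fixed $S$ and $\gamma$, we have $h=O(\log(2/\varepsilon))$, which gives the last claim. ∎
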